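# Ridge recovery from sliced outputs

Claude

*Autonomous unpublished manuscript*

### Optimal convergence rates in the number of queries and the number of slices

**Abstract.** Sliced inverse regression (SIR) and sliced average variance estimation (SAVE) look for the directions of a ridge function using $N$ random inputs and, for each input, the index of the slice that contains the output. For deterministic functions, Glaws, Constantine and Cook proved convergence at the rate $N^{-1/2}$, to a limit that lies in the ridge subspace when the input density is elliptically symmetric. We show that the same data support more. A corrected inverse regression recovers the whole ridge subspace of the sliced function, without elliptic symmetry, with error $o_p(N^{-1/2})$ for every measurable function. No faster rate holds in that generality. For a profile of $n\ge2$ variables with Hölder smoothness $s\ge1$, observed through $R\le N^{s/n}$ slices, we show under margin and eigenvalue gap conditions that the minimax error has order
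$$\min\Big\{R^{-1/2}N^{-\frac{2s+n-1}{2s+2n-2}},\ (NR)^{-\frac{2s+n}{2s+2n}}\Big\}.$$
The upper bound holds for general known input densities, and the lower bound holds for Gaussian inputs. They match without logarithmic factors.

## 1 Introduction and related literature

An expensive simulation with many inputs becomes much easier to study if its output depends on only a few linear combinations of them. The input/output map is then a *ridge function* $f(x)=g(A^\top x)$, where $A$ has $m$ rows and $n<m$ columns. *Ridge recovery* is the task of estimating the column space of $A$ from evaluations of $f$. Each evaluation is a run of the simulation, so we want the error to fall as quickly as possible with the number $N$ of runs.

SIR (Li, 1991) and SAVE (Cook and Weisberg, 1991) divide the output range into $R$ slices and compute moments of the inputs within each slice. Glaws, Constantine and Cook (2017), hereafter GCC, analyzed both methods for deterministic $f$, with inputs drawn independently from a known density. Their Theorems 3 and 6 place the population subspaces inside the ridge subspace under elliptic symmetry, and their examples show that the inclusion can be strict. For a fixed slicing, their Theorems 5 and 8 bound the subspace error by
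$$\Delta_n^{-1}\,O_p\big(N_{r_{\min}}^{-1/2}\big),\tag{1}$$
where $\Delta_n$ is an eigenvalue gap and $N_{r_{\min}}\le N/R$ is the smallest number of samples in a slice.

Later work has mostly sharpened the constants or relaxed the hypotheses. Lin et al. (2021) prove minimax results for SIR in noisy models. Klock et al. (2021) and Yuan et al. (2023) obtain the rate $N^{-1/2}$ under other distributional assumptions; see also the survey by Bruna and Hsu (2025). Fornasier et al. (2012) and Glaws and Constantine (2017) choose the query points instead of drawing them independently, which is a different problem.

We know of two kinds of faster rates for independent inputs. For a noiseless monotone profile with $n=1$, Lanteri et al. (2022) and Kereta and Klock (2021) reach $N^{-1}$, up to logarithms, by refining the slices. Delyon and Portier (2013) estimate the directions through the integrals $\int f\,\nabla\psi$, building on Härdle and Stoker (1989). They observe that their kernel quadrature beats $N^{-1/2}$ for noiseless regular integrands and smooth densities. The gain depends on the ambient dimension: for an integrand with jumps, such as a sliced output, their bounds give an exponent of at most $\frac12+\frac1{2m+2}$. We use their integrals and estimate them differently.

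Our estimator integrates an approximation exactly and applies Monte Carlo to the remainder. This device goes back to Bakhvalov (1959). Related corrections give optimal estimates of the volume of a set with smooth boundary (Korostelev and Tsybakov, 1993; Gayraud, 1997; Arias-Castro et al., 2016; Reiß and Selk, 2017), and our exponent for bounded $R$ is familiar from that problem. The lower bounds for volumes do not transfer to ridge recovery, because changing the profile leaves the subspace unchanged.

### 1.1 Main results and discussion

We keep the data of GCC: independent inputs from a known density, together with their slice labels. We improve (1) in two settings.

* **Measurable functions.** We recover the entire central subspace of the sliced function with error $o_p(N^{-1/2})$, without elliptic symmetry (Theorem 2). The same correction replaces $O_p$ by $o_p$ in (1) for the SIR and SAVE subspaces themselves (Corollary 1). No smaller rate is valid for all measurable functions (Theorem 5).
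* **Smooth profiles.** For $n\ge2$, $s\ge1$ and $2\le R\le N^{s/n}$, the minimax error has order
$$\varepsilon_{N,R}=\begin{cases}R^{-1/2}\,N^{-\frac{2s+n-1}{2s+2n-2}},& R\le N^{1/(s+n-1)},\\[4pt] (NR)^{-\frac{2s+n}{2s+2n}},& R\ge N^{1/(s+n-1)}.\end{cases}\tag{2}$$
This is our main result (Theorems 3 and 4).

The exponent of $N$ in (2) always exceeds $1/2$ and does not involve $m$. Two slices and a Lipschitz profile of two variables already give $N^{-3/4}$. The bound (1) grows as slices are added, while the optimal error shrinks.

The principal new argument is the lower bound. A rotation of the subspace displaces every projected input, so a perturbation of the profile must conceal all $N$ displacements at once. We use a random profile with infinitely many scales. For each input, a stopping rule finds a coefficient that can affect its label but no other label.

### 1.2 Practical considerations and scope

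Our bounds count queries. The estimator searches a large dictionary, and we make no claim about its running time. It uses the input density, which is known in a computer experiment. Constants may depend on $m$. The sharp rate is not established here for $n=1$ or for $R>N^{s/n}$. A direction along which the sliced function is constant is invisible to any method that sees only the labels, although for bounded functions a sufficiently fine slicing loses no direction.

### 1.3 Paper outline

Section 2 fixes the setting. Section 3 gives the estimator and its convergence rates, and Section 4 gives the lower bounds. Section 5 contains examples, and Section 6 concludes. The proofs are in the supplement that follows the references.

## 2 Ridge functions and sliced outputs

**Assumption 1 (Input density).** The input measure $\pi$ has a known density $p$ that vanishes outside an open convex set $\Omega\subseteq\mathbb R^m$. Both $p$ and $1/p$ are bounded on compact subsets of $\Omega$.

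Gaussian densities and uniform densities on boxes qualify. The density need not be continuous.

After an affine change of the output, we may assume that the cut points satisfy $0=t_0<t_1<\dots<t_{R-1}<t_R=1$, with $R\ge2$. The slices are $J_1=(-\infty,t_1)$, $J_r=[t_{r-1},t_r)$ for $1<r<R$, and $J_R=[t_{R-1},\infty)$. Define
$$h(y)=t_{r-1}\ \text{ for }y\in J_r,\qquad w=\max_r(t_r-t_{r-1}),\qquad D(y)=\min_{1\le r<R}|y-t_r|.$$
Thus $|h(y)-y|\le w$ on $[0,1]$. The *sliced function* is $z=h\circ f$.

**Definition 1 (Central subspace on a window).** A *window* is a nonempty open convex set $B\subseteq\Omega$. The central subspace $\mathcal S_B(z)$ is the smallest subspace $S$ such that $z(x)=G(P_Sx)$ almost everywhere on $B$ for some measurable $G$. Here $P_S$ is the orthogonal projector onto $S$.

Existence is part of Theorem 1 below. By Theorem 2 of GCC, $\mathcal S_\Omega(z)$ is the central subspace of the sliced function in the sense of sufficient dimension reduction (Cook, 1998). It is contained in $\operatorname{colspan}(A)$ whenever $f(x)=g(A^\top x)$.

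**Problem 1 (Ridge recovery from sliced outputs).** Given $(x_i,z_i)$ for $i=1,\dots,N$, where the $x_i$ are independent with law $\pi$ and $z_i=z(x_i)$, estimate $\mathcal S_\Omega(z)$.

As in GCC, the error is $\operatorname{dist}(S,S')=\|P_S-P_{S'}\|_2$.

## 3 Corrected inverse regression as ridge recovery

### 3.1 An exhaustive moment matrix

Fix a window $B$. Choose $\psi_1,\psi_2,\ldots\in C_c^\infty(B)$ whose span is dense in $C_c^\infty(B)$ for the norm $\|\nabla\psi\|_{L^1}$. Such a sequence exists by separability, and Assumption 1 lets us rescale it so that $|\nabla\psi_k|\le2^{-k}p$. Let $\Phi(x)$ be the matrix with columns $\nabla\psi_k(x)/p(x)$, and let it be zero outside $B$. Then $\|\Phi(x)\|_F\le1$. Define
$$V=V(z)=\int z\,\Phi\,d\pi,\qquad \mathbf C=VV^\top .\tag{3}$$
The matrix $V$ is a weighted sum of the inverse conditional moments $\mathbb E[\Phi(x)\mid f(x)\in J_r]$. Its columns are the integrals $\int z\,\nabla\psi_k\,dx$ of Delyon and Portier. The following statement is the measurable form of their integration by parts argument.

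**Theorem 1.** *For any measurable $z$ that is bounded on $B$, the subspace $\mathcal S_B(z)$ exists and equals $\operatorname{colspan}(\mathbf C)$. If $z$ is bounded on $\Omega$, then $\mathcal S_B(z)=\mathcal S_\Omega(z)$ for some window with compact closure in $\Omega$.*

If $0\le f\le1$ on $B$, then $\|V(h\circ f)-V(f)\|_F\le w$. Since $\mathcal S_B(h\circ f)\subseteq\mathcal S_B(f)$, these subspaces are equal when $w$ is small enough.

### 3.2 The algorithm

We predict the labels with a countable dictionary $\mathcal D$ of functions $F(x)=G(\bar A^\top x)$. An element is specified by the following data:

* nonnegative integers $\bar n,b,e,d$, and a matrix $\bar A\in2^{-e}\mathbb Z^{m\times\bar n}$;
* a finite tree of half-open dyadic cubes with root $[-2^b,2^b)^{\bar n}$, in which every internal node has $2^{\bar n}$ children;
* for each node $Q$, integers $k_Q$ and $k_{Q,\alpha}$, $|\alpha|\le d$.

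A node $Q$ of depth $j$, with center $u_Q$ and parent $Q'$, carries the exponent and polynomial
$$e_Q=e_{Q'}+k_Q,\qquad q_Q(u)=q_{Q'}(u)+2^{-e_Q}\sum_{|\alpha|\le d}k_{Q,\alpha}\big(2^j(u-u_Q)\big)^\alpha .\tag{4}$$
For the root, we take $e_{Q'}=0$ and $q_{Q'}=0$. The function $G$ equals $q_Q$ on each leaf $Q$ and vanishes outside the root.

Fix a prefix code that spends $O(1+\log(1+|k|))$ bits on an integer $k$. Encode $\bar n,b,e,d$ and the entries of $2^e\bar A$. Then traverse the tree depth first, recording for each node its integers and one bit that says whether it is a leaf. The resulting lengths $\ell(F)$ satisfy $\sum_{F\in\mathcal D}2^{-\ell(F)}\le1$. Penalties of this kind follow Barron and Cover (1991) and Scott and Nowak (2006), and the predictive coding in (4) resembles that of Chandrasekaran et al. (2009).

**Algorithm 1 (Corrected inverse regression).**

*Given:* $N\ge3$ samples, a window $B$, and a dimension $n$. Choose disjoint index sets $I_1,I_2,I_3$, each of size $M=\lfloor N/3\rfloor$.

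1. Let $\hat F\in\mathcal D$ minimize
$$\#\{i\in I_1: x_i\in B,\ h(F(x_i))\ne z_i\}+\ell(F),$$
breaking ties in a fixed order. Set $\hat z=h\circ\hat F$.
2. Optionally, modify $\hat z$ by Algorithm 2.
3. Compute
$$\hat V=\int\hat z\,\Phi\,d\pi+\frac1M\sum_{i\in I_3}\big(z_i-\hat z(x_i)\big)\Phi(x_i).\tag{5}$$
4. Return the span $\hat{\mathcal S}$ of the first $n$ eigenvectors of $\hat{\mathbf C}=\hat V\hat V^\top$.

The integral in (5) requires no queries. When $R$ is large, it matters whether a wrong prediction misses by one slice or by many, and Step 2 controls the size of such misses. It uses neighborhoods stretched along the estimated inactive directions, an idea of Hristache et al. (2001).

**Algorithm 2 (Safeguard for many slices).**

*Given:* a degree $\bar d$, and $\varrho>0$ such that the closed $\varrho$-neighborhood $B^+$ of $B$ is a compact subset of $\Omega$.

1. Let $\tilde P$ project onto the first $n$ left singular vectors of $\tilde V=M^{-1}\sum_{i\in I_1}z_i\Phi(x_i)$.
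2. For $x\in B$ and $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge1/N$, define
$$E_t(x)=\{x+\varrho(t\tilde P+I-\tilde P)v:\ |v|\le1\}.$$
Call $t$ *admissible* if there are weights $\gamma_i$, indexed by the $i\in I_2$ with $x_i\in E_t(x)$, such that $\sum|\gamma_i|\le2$ and $\sum\gamma_iq(x_i)=q(x)$ for all polynomials $q$ of degree at most $\bar d$.
3. For the smallest admissible $t$, take the weights of least Euclidean norm and set $\tilde z(x)=\sum\gamma_iz_i$. If no $t$ is admissible, set $\tilde z(x)=0$.
4. Replace $\hat z(x)$ by the nearest point of $[\tilde z(x)-3w,\tilde z(x)+3w]$.

### 3.3 Convergence for measurable functions

**Theorem 2.** *Fix a slicing, let $f$ be measurable, and let $n=\dim\mathcal S_\Omega(z)\ge1$. Run Algorithm 1 with $B=\Omega$ and without Step 2. Then*
$$\mathbb E\operatorname{dist}\big(\hat{\mathcal S},\mathcal S_\Omega(z)\big)^2=o(N^{-1}).$$
*With probability tending to one, exactly $n$ eigenvalues of $\hat{\mathbf C}$ exceed $1/N$.*

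The matrix $\hat{\mathbf C}$ in this theorem is computed without knowing $n$, so the last assertion identifies the dimension.

The correction also applies to the matrices studied by GCC. For standardized inputs these are
$$\mathbf C_{\rm SIR}=\sum_r\omega_r\mu_r\mu_r^\top,\qquad \mathbf C_{\rm SAVE}=\sum_r\omega_r(I-\Sigma_r)^2,$$
where $\omega_r$, $\mu_r$ and $\Sigma_r$ are the probability, input mean and input covariance of slice $r$. Both are functions of the integrals $\int\mathbf 1\{z=t_{r-1}\}\varphi\,d\pi$, where $\varphi$ is a monomial of degree at most two. Estimate each integral as in (5), using $\mathbf 1\{\hat z=t_{r-1}\}\varphi$ as the approximation and taking $\hat z$ from Step 1 with $B=\mathbb R^m$.

**Corollary 1.** *Let $\pi$ be any known standardized distribution with finite fourth moments, let $f$ be measurable, and fix a slicing with all $\omega_r>0$. The corrected estimates of $\mathbf C_{\rm SIR}$ and $\mathbf C_{\rm SAVE}$ have error $o_p(N^{-1/2})$. If the gap $\Delta_n$ after the $n$th eigenvalue is positive, the leading $n$-dimensional eigenspace has error $\Delta_n^{-1}o_p(N^{-1/2})$.*

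### 3.4 Convergence for smooth profiles

Fix $2\le n<m$ and $s\ge1$, and let $B$ and $B^+$ be as in Algorithm 2. Let $Q_0=[-2^b,2^b]^n$, where $b$ is an integer with $|x|\le2^b-1$ on $B^+$. With $d=\lceil s\rceil-1$, the bound $\|g\|_{C^s}\le L$ means that the derivatives of order at most $d$ are bounded by $L$, and those of order $d$ are $(s-d)$-Hölder with constant $L$.

**Definition 2 (Smooth ridge class).** For a given slicing, $\mathcal F(L,\Delta)$ consists of the measurable functions $f(x)=g(A^\top x)$ with $A^\top A=I_n$ such that

* **(F1)** $0\le g\le1$ and $\|g\|_{C^s}\le L$ on $Q_0$;
* **(F2)** $\operatorname{vol}\{u\in Q_0:D(g(u))\le t\}\le LRt$ for all $t>0$;
* **(F3)** $\lambda_n(\mathbf C)\ge\Delta$.

Condition (F3), with $\Delta>0$, is the analog of the gap in (1). It implies $\mathcal S_B(z)=\mathcal S_\Omega(z)=\operatorname{colspan}(A)$.

The margin condition (F2) is mild. Let $\nu$ be the image under $g$ of Lebesgue measure on $Q_0$. If $\nu$ has a density bounded by $L/2$, then (F2) holds for every slicing. For arbitrary $g$, it holds with some finite $L$ for almost every choice of cut points, because the distribution function of $\nu$ is differentiable almost everywhere.

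**Theorem 3.** *Let $2\le R\le N^{s/n}$ and $w\le L/R$. Run Algorithm 1 with Step 2 and $\bar d\ge\lceil s\rceil-1$. Then*
$$\sup_{f\in\mathcal F(L,\Delta)}\mathbb E\operatorname{dist}\big(\hat{\mathcal S},\operatorname{colspan}(A)\big)^2\le K\,\varepsilon_{N,R}^2 .$$
*The constant $K$ depends only on $m,n,s,\bar d,L,\Delta,B,\varrho,b$ and the bounds for $p$ on $B^+$.*

The algorithm does not use $L$ or $\Delta$, and it needs only an upper bound for $s$. If $R$ is bounded, the same rate holds without Step 2.

## 4 Limits of ridge recovery

The rate in Theorem 3 cannot be improved even for Gaussian inputs, the standard setting for SIR and SAVE.

**Theorem 4.** *Let $\pi$ be standard Gaussian, let $B$ be a bounded window containing the origin, and let $t_r=r/R$. For $2\le n<m$ and $s\ge1$, there are $L_0,\Delta_0,c>0$, independent of $N$ and $R$, with the following property. For all $N\ge1$, $R\ge2$, $L\ge L_0$ and $0<\Delta\le\Delta_0$, every estimator $\hat{\mathcal S}$ based on $(x_i,z_i)_{i\le N}$ satisfies*
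$$\sup_{f\in\mathcal F(L,\Delta)}\mathbb P\Big(\operatorname{dist}\big(\hat{\mathcal S},\operatorname{colspan}(A)\big)\ge c\,\varepsilon_{N,R}\Big)\ge\frac14 .$$

The two cases of (2) have a geometric meaning. The data resolve the profile on cells of width
$$\delta=\min\big\{N^{-1/(s+n-1)},\,(NR)^{-1/(s+n)}\big\}.\tag{6}$$
When $R\delta\le1$, the slice boundaries typically pass through different cells and are learned separately. When $R\delta\ge1$, several boundaries cross one cell and share a single Taylor polynomial.

The next theorem shows that Theorem 2 is also sharp, even if the exact outputs are available.

**Theorem 5.** *Let $\pi$ be standard Gaussian on $\mathbb R^m$ with $m\ge2$, fix a slicing, and let $\beta_N>0$ tend to zero. For every sequence of estimators based on $(x_i,f(x_i))_{i\le N}$, there is a measurable ridge function $f$ with $\dim\mathcal S_\Omega(z)=1$ and*
$$\limsup_{N\to\infty}\mathbb P\Big(\operatorname{dist}\big(\hat{\mathcal S},\mathcal S_\Omega(z)\big)\ge\beta_NN^{-1/2}\Big)\ge\frac12 .$$

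## 5 Examples

**Example 1 (A function missed by SIR and SAVE).** Example 2 of GCC is a two-valued radial function on $\mathbb R^2$ for which both inverse moment matrices vanish. If a cut point separates its two values, then $\mathcal S_\Omega(z)=\mathbb R^2$. With $B=\Omega$, the matrix $\mathbf C$ has rank two, and the rule in Theorem 2 reports this with probability tending to one.

**Example 2 (Two ridge directions).** The Hartmann model studied by GCC has $n=2$. For this dimension, (2) gives the following rates.

| $s$ | Error for bounded $R$ | Transition at | Error for $R\asymp N^{1/2}$ |
|---|---|---|---|
| 1 | $N^{-3/4}$ | $R=N^{1/2}$ | $N^{-1}$ |
| 2 | $N^{-5/6}$ | $R=N^{1/3}$ | $N^{-9/8}$ |
| 4 | $N^{-9/10}$ | $R=N^{1/5}$ | $N^{-5/4}$ |

## 6 Summary and conclusion

The slice labels of a deterministic function can be predicted with vanishing error. Using the prediction to correct the inverse moments therefore beats the Monte Carlo rate for every measurable function. For smooth profiles of at least two variables, the resulting error (2) is optimal in both the number of queries and the number of slices. An efficient implementation and the sharp dependence on $m$ remain open.

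## Supplement: proofs

We write $X\lesssim Y$ when $X$ is at most a constant times $Y$, with the constant independent of $N$, $R$ and the member of $\mathcal F(L,\Delta)$. Singular values are denoted by $\sigma_k$. The scale (6) satisfies
$$N\delta^{s+n-1}\max\{1,R\delta\}=1,\qquad NR\delta^s=\min\{R\delta^{1-n},\delta^{-n}\},\qquad \varepsilon_{N,R}^2=\frac{\delta^s}{NR}.\tag{7}$$

### S.1 Proof of Theorem 1

A vector $v$ lies in the null space of $\mathbf C$ exactly when $\int z\,\partial_v\psi_k\,dx=0$ for all $k$. By density and the boundedness of $z$, this is equivalent to $\partial_vz=0$ as a distribution on $B$.

Suppose that $z=G(P_Sx)$ almost everywhere on $B$. Fubini's theorem gives $\partial_vz=0$ for every $v\perp S$. Hence $\operatorname{colspan}(\mathbf C)\subseteq S$.

Conversely, let $S=\operatorname{colspan}(\mathbf C)$. Mollify $z$ at radius $1/j$ to obtain a smooth function $z^{(j)}$ on the convex set $B_j$ of points at distance more than $1/j$ from $B^c$. Its derivatives along $S^\perp$ vanish. By convexity, $z^{(j)}(x)=G_j(P_Sx)$ on $B_j$, with $G_j$ continuous on $P_SB_j$. Extend $G_j$ by zero and put $G=\limsup_jG_j$. Since $z^{(j)}\to z$ almost everywhere on $B$, we have $z=G(P_Sx)$ almost everywhere there.

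Finally, exhaust $\Omega$ by increasing windows with compact closure in $\Omega$. The subspaces $\{v:\partial_vz=0\text{ on }B\}$ decrease, so they are eventually constant. Their intersection is $\{v:\partial_vz=0\text{ on }\Omega\}$. ∎

### S.2 Three standard lemmas

**Lemma 1.** *Let $V$ have rank $n$, and let $P$ project onto its column space. If $P'$ projects onto the first $n$ left singular vectors of $V'$, then $\|P-P'\|_2\le2\|V-V'\|_F/\sigma_n(V)$.*

*Proof.* The projectors have equal rank, so $\|P-P'\|_2=\|(I-P')P\|_2$. Moreover,
$$\sigma_n(V)\|(I-P')P\|_2\le\|(I-P')V\|_2\le\sigma_{n+1}(V')+\|V-V'\|_2\le2\|V-V'\|_2.\qquad∎$$

**Lemma 2.** *With or without Step 2, $\mathbb E\|\hat V-V\|_F^2\le M^{-1}\,\mathbb E\int_B(\hat z-z)^2d\pi$.*

*Proof.* Condition on the samples in $I_1\cup I_2$. Then $\hat V-V$ is the centered average of $M$ independent copies of $(z-\hat z)\Phi$, and $\|\Phi\|_F\le\mathbf 1_B$. ∎

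Define $\operatorname{err}(F)=\pi\{x\in B:h(F(x))\ne z(x)\}$.

**Lemma 3.** *For every $F\in\mathcal D$, $\ \mathbb E\operatorname{err}(\hat F)\le2\operatorname{err}(F)+2\ell(F)/M$.*

*Proof.* The number $Z(F)$ of mistakes in Step 1 is binomial, so
$$\mathbb E\,2^{-Z(F)}=\big(1-\operatorname{err}(F)/2\big)^M\le e^{-M\operatorname{err}(F)/2}.$$
Therefore $\mathbb E\sum_{F}2^{-\ell(F)-Z(F)}e^{M\operatorname{err}(F)/2}\le1$. Keep only the term of $\hat F$ and apply Jensen's inequality. By the minimizing property of $\hat F$,
$$\tfrac M2\,\mathbb E\operatorname{err}(\hat F)\le(\log2)\,\mathbb E\big[Z(\hat F)+\ell(\hat F)\big]\le M\operatorname{err}(F)+\ell(F).\qquad∎$$

### S.3 Proofs of Theorem 2 and Corollary 1

Under any Borel probability measure, a measurable function with finitely many values can be approximated in measure by functions that take the same values and are constant on the cells of a dyadic grid in a large cube. Each slice contains a dyadic rational. Taking $\bar A=I$ and $d=0$ in the dictionary, we conclude that $\inf_F\operatorname{err}(F)=0$. Lemma 3 then gives
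$$\mathbb E\operatorname{err}(\hat F)\to0.\tag{8}$$
Since $|\hat z-z|\le1$, Lemma 2 gives $\mathbb E\|\hat V-V\|_F^2=o(1/N)$. Theorem 1 and Lemma 1 yield the subspace bound. Also $\lambda_{n+1}(\hat{\mathbf C})\le\|\hat V-V\|_F^2=o_p(1/N)$ if $n<m$, while $\lambda_n(\hat{\mathbf C})\to\lambda_n(\mathbf C)>0$ in probability. This proves Theorem 2.

The proof of (8) did not use Assumption 1. As in Lemma 2, each corrected integral in the corollary has mean squared error at most
$$\frac1M\,\mathbb E\int_{\{\hat z\ne z\}}\varphi^2d\pi\le\frac1M\Big(T^2\,\mathbb E\operatorname{err}(\hat F)+\int_{\{|\varphi|>T\}}\varphi^2d\pi\Big)$$
for every $T>0$. Since $\varphi\in L^2(\pi)$, the mean squared error is $o(1/N)$. The two matrices are smooth functions of these integrals near their true values, because every $\omega_r$ is positive. This proves the matrix bound. The Davis–Kahan inequality bounds the subspace error by twice the spectral norm error divided by $\Delta_n$. ∎

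### S.4 Proof of Theorem 3

We first bound how often the prediction is wrong, and then by how much.

**Lemma 4.** *For $f\in\mathcal F(L,\Delta)$, there is $F\in\mathcal D$ with $\operatorname{err}(F)\lesssim R\delta^s$ and $\ell(F)\lesssim NR\delta^s$. Consequently $\mathbb E\operatorname{err}(\hat F)\lesssim R\delta^s$.*

*Proof.* Use the root $[-2^b,2^b)^n$, the degree $d=\lceil s\rceil-1$, and the exponents $e_Q=\lceil sj\rceil$ at depth $j$. Let $q_Q^*$ be the Taylor polynomial of $g$ of degree $d$ at $u_Q$. Choose the $k_{Q,\alpha}$ by rounding the coefficients of $2^{e_Q}(q_Q^*-q_{Q'})$ in the basis appearing in (4). The rounding error does not depend on earlier choices, so there is a constant $K_1$ with
$$\sup_Q|g-q_Q|\le K_12^{-js}\tag{9}$$
at every depth. Applying (9) to the parent gives $\sup_Q|q_Q^*-q_{Q'}|\lesssim2^{-js}$; at the root this follows from (F1). Norms on polynomials of degree at most $d$ are equivalent, so the integers $k_{Q,\alpha}$ are uniformly bounded. The same is true of the $k_Q$. Each node therefore costs a bounded number of bits.

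Choose $j_0$ with $\delta/2<2^{-j_0}\le\delta$. Split a node $Q$ of depth $j<j_0$ exactly when $D(g(u))\le2K_12^{-js}$ for some $u\in Q$. Since $s\ge1$ and $g$ is Lipschitz, we then have $D(g)\lesssim2^{-j}$ throughout $Q$. By (F2), the number of split nodes at depth $j$ is $\lesssim R2^{j(n-1)}$. It is also at most $2^{jn}$. Both bounds grow geometrically because $n\ge2$. By (7), the total number of nodes is therefore
$$\lesssim\min\{R\delta^{1-n},\delta^{-n}\}=NR\delta^s .$$

Round $A$ to a dyadic matrix $\bar A$ so that, for all $x\in B$, the point $\bar A^\top x$ lies in the root and
$$|g(\bar A^\top x)-f(x)|\le K_12^{-j_0s}.\tag{10}$$
This costs $\lesssim1+\log(1/\delta)\le1/\delta\le NR\delta^s$ bits, which proves the bound on $\ell(F)$.

Let $x\in B$, and suppose that $\bar A^\top x$ lies in a leaf of depth $j$. By (9) and (10), both $F(x)$ and $f(x)$ are within $K_12^{-js}$ of $g(\bar A^\top x)$. If $j<j_0$, no cut point is that close, because the leaf was not split. The labels then agree. If $j=j_0$, a disagreement forces $D(f(x))\le2K_1\delta^s$. Since $B$ is bounded and $p$ is bounded on $B$, condition (F2) shows that such $x$ have probability $\lesssim R\delta^s$. The last assertion follows from Lemma 3. ∎

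**Lemma 5.** *For $x\in B$, let $X(x)=(|\tilde z(x)-z(x)|-3w)_+$. Then $\mathbb EX(x)^2\lesssim N^{-2s/n}$, uniformly in $x$.*

*Proof.* Put $\eta=\|\tilde P-AA^\top\|_2$. The variable $\|\tilde V-V\|_F$ has mean at most $M^{-1/2}$, and changing one sample changes it by at most $2/M$. By the bounded differences inequality, it exceeds $M^{-1/2}+t$ with probability at most $e^{-Mt^2/2}$. Lemma 1 and (F3) give
$$\mathbb E\,\eta^{2s}\lesssim N^{-s}\le N^{-2s/n}.\tag{11}$$

Let $\hat t$ be the smallest admissible scale, and put $\hat t=2$ if there is none. We bound it by the norming set argument of Jetter et al. (1999). By equivalence of norms, the unit ball has a finite partition into pieces of positive volume with the following property: every polynomial of degree at most $\bar d$ oscillates on each piece by at most half its supremum norm on the ball.

Map this partition affinely onto $E_t(x)$. If each piece contains a sample from $I_2$, then
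$$|q(x)|\le2\max\{|q(x_i)|:i\in I_2,\ x_i\in E_t(x)\}$$
for all such polynomials. The Hahn–Banach theorem then supplies the required weights, so $t$ is admissible. Since $E_t(x)\subseteq B^+$, each piece has probability at least a constant times $t^n$. The matrix $\tilde P$ is independent of the samples in $I_2$, so $\mathbb P(\hat t>t)\lesssim e^{-cNt^n}$ for some $c>0$. Summing over dyadic scales gives
$$\mathbb E\,\hat t^{\,2s}\lesssim N^{-2s}+\sum_t t^{2s}e^{-cNt^n}\lesssim N^{-2s/n}.\tag{12}$$

For $x'\in E_t(x)$ we have $|A^\top(x'-x)|\le\varrho(t+\eta)$. Compose the Taylor polynomial of $g$ at $A^\top x$ with $A^\top$. The result is a polynomial $q$ with $q(x)=f(x)$ and $|f-q|\lesssim(t+\eta)^s$ on $E_t(x)$. Since $|z-f|\le w$ on $B^+$,
$$|\tilde z(x)-z(x)|\le\Big|\sum_i\gamma_i\big(z_i-q(x_i)\big)\Big|+w\le3w+K_2(\hat t+\eta)^s$$
for a constant $K_2\ge1$. The final bound also holds when no scale is admissible, since $|z|\le1$. Now use (11) and (12). ∎

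*Proof of Theorem 3.* The interval in Algorithm 2 has length $6w$ and lies at distance $X(x)$ from $z(x)$. After the safeguard, therefore,
$$|\hat z(x)-z(x)|\le6w\,\mathbf 1\{h(\hat F(x))\ne z(x)\}+X(x).$$
Lemmas 4 and 5, together with $w\le L/R$, give
$$\mathbb E\int_B(\hat z-z)^2d\pi\lesssim\delta^s/R+N^{-2s/n}.$$
The assumptions $s\ge1$ and $R\le N^{s/n}$ imply $\delta\ge N^{-1/n}$ and $1/R\ge N^{-s/n}$. The second term is thus at most the first. By Lemmas 1 and 2, the mean squared subspace error is $\lesssim\delta^s/(NR)=\varepsilon_{N,R}^2$. ∎

Without Step 2, we have $\int_B(\hat z-z)^2d\pi\le\operatorname{err}(\hat F)$. The resulting bound is $\lesssim R^2\varepsilon_{N,R}^2$, which proves the remark about bounded $R$.

### S.5 Proof of Theorem 4

We draw the profile at random and compare the laws of the data under two nearby subspaces, following Le Cam's method of two mixtures.

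**Step 1: a base function.** Let $t_*$ be a cut point in $[1/3,2/3]$, and set
$$g_*(u)=t_*+\kappa(u_1+u_2^2+\dots+u_n^2),\qquad f_*(x)=g_*(x_1,\dots,x_n),$$
where the subscripts denote coordinates. Fix $\kappa>0$ so small that $|g_*-t_*|\le1/6$ on $Q_0$.

We claim that $V(h\circ f_*)$ has rank $n$. Let $v$ be orthogonal to its columns. By Theorem 1, the indicator $\mathbf 1\{f_*\ge t_*\}$, which is a function of $h\circ f_*$, has zero distributional derivative along $v$ on $B$. The divergence theorem gives $v\cdot\nabla f_*=0$ on $B\cap\{f_*=t_*\}$. The gradients on this surface span $\mathbb R^n\times\{0\}$, which proves the claim.

The matrix $V(f_*)$ also has rank $n$, and it does not depend on $t_*$. It lies within $1/R$ of $V(h\circ f_*)$. Hence
$$\sigma_*:=\inf_{R\ge2}\sigma_n\big(V(h\circ f_*)\big)>0.$$

**Step 2: a random profile.** Choose $\phi\in C_c^\infty((-1,2)^n)$ with $0\le\phi\le1$ and $\phi=1$ on $[0,1]^n$. Let the $\xi_{jk}$ be independent with density $\chi(t)=\cos^2(\pi t/2)\mathbf 1\{|t|\le1\}$. This density is $C^1$, is bounded by one, and satisfies $\int\chi'^2/\chi<\infty$. For a small constant $c_0\in(0,1]$, put $\delta_j=2^{-j}\delta$ and $a_j=c_02^{-j}\delta_j^s$, and define
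$$g(u)=g_*(u)+\sum_{j\ge0}a_j\sum_{k\in\mathbb Z^n}\xi_{jk}\,\phi(u/\delta_j-k).\tag{13}$$
Let $g_{<j}$ consist of $g_*$ and the levels below $j$. At most $3^n$ terms of one level are nonzero at any point, so
$$|g-g_{<j}|\le\tau_j:=2\cdot3^na_j .\tag{14}$$

The $C^s$ norm and the gradient of level $j$ are bounded by a fixed multiple of $c_02^{-j}$. For small $c_0$, every realization therefore satisfies (F1) with a fixed constant, and
$$\kappa/2\le\partial_1g\le2\kappa\quad\text{on }\mathbb R^n.\tag{15}$$
By (15), each line parallel to $e_1$ meets $\{D(g)\le t\}$ in length at most $4Rt/\kappa$. This gives (F2) with a fixed constant.

Let
$$A_\theta=[\cos\theta\,e_1+\sin\theta\,e_{n+1},\ e_2,\dots,e_n],\qquad f_\theta(x)=g(A_\theta^\top x).$$
For $\theta\ge0$ we have $|f_\theta-f_*|\le\zeta$ on $B$, where $\zeta$ is a fixed multiple of $c_0+\theta$. The variable $f_*(x)$ has density at most $1/\kappa$, so
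$$\|V(h\circ f_\theta)-V(h\circ f_*)\|_F\le\frac1R\sum_{r=1}^{R-1}\pi\{|f_*-t_r|\le\zeta\}\le\frac{2\zeta}\kappa .$$
Fix $c_0$ and $\theta_0\in(0,1]$ so that this is at most $\sigma_*/2$ for $0\le\theta\le\theta_0$. Then every realization of $f_\theta$ lies in $\mathcal F(L_0,\Delta_0)$, with $\Delta_0=\sigma_*^2/4$ and a fixed $L_0\ge1$. From now on, constants may depend on $c_0$.

**Step 3: the effect of moving one input.** For $\mathbf r\in\{1,\dots,R\}^N$ and points $u_1,\dots,u_N\in\mathbb R^n$, define
$$\Lambda_{\mathbf r}(u_1,\dots,u_N)=\mathbb P_\xi\big(g(u_i)\in J_{r_i}\text{ for all }i\big).$$
Let $\partial^{(i)}$ denote differentiation in the first coordinate of $u_i$. Each $g(u_i)$ has density at most $1/a_0$, because some bump of level zero equals one at $u_i$. With (15), this shows that $\Lambda_{\mathbf r}$ is Lipschitz in the first coordinates of the points. We use the convention $0/0=0$.

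Suppose that the points are distinct and lie on none of the grid hyperplanes, and fix $i$. Let $Q_j=\delta_j(k_j+(0,1)^n)$ be the cell of level $j$ containing $u_i$. Write $Q_j^+=\delta_j(k_j+(-1,2)^n)$ and $\xi_j=\xi_{jk_j}$. Define
$$j^\star=\min\big\{j\ge0:\ D(g_{<j}(u_l))>\tau_j\text{ for every }l\ne i\text{ with }u_l\in Q_j^+\big\}.$$
The points are distinct, so $j^\star$ is bounded by a number that depends only on them. The event $\{j^\star=j\}$ depends only on coefficients of levels below $j$.

On this event, $\xi_j$ cannot affect the label of any $u_l$ with $l\ne i$. If $u_l\notin Q_j^+$, the corresponding bump vanishes at $u_l$. If $u_l\in Q_j^+$, then (14) shows that the label is already determined by $g_{<j}(u_l)$. Hence the event
$$H_{j,\mathbf r}=\{j^\star=j,\ g(u_l)\in J_{r_l}\text{ for all }l\ne i\}$$
is determined by coefficients other than $\xi_j$.

For small $|t|$, the point $u_i+te_1$ remains in $Q_j$ for every possible value $j$ of $j^\star$. Thus
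$$g(u_i+te_1)=G_j(t)+a_j\xi_j,$$
where $G_j$ does not involve $\xi_j$ and $|G_j'|\le2\kappa$. Put $\rho_{j,r}(y)=\mathbb P(y+a_j\xi_j\in J_r)$. Integrating out $\xi_j$ gives
$$\Lambda_{\mathbf r}(\dots,u_i+te_1,\dots)=\sum_j\mathbb E_\xi\big[\mathbf 1_{H_{j,\mathbf r}}\,\rho_{j,r_i}(G_j(t))\big].$$
The sum is finite and the derivatives are bounded, so we may differentiate at $t=0$. The Cauchy–Schwarz inequality yields
$$\frac{(\partial^{(i)}\Lambda_{\mathbf r})^2}{\Lambda_{\mathbf r}}\le4\kappa^2\sum_j\mathbb E_\xi\Big[\mathbf 1_{H_{j,\mathbf r}}\frac{\rho_{j,r_i}'(G_j(0))^2}{\rho_{j,r_i}(G_j(0))}\Big].$$

Applying Cauchy–Schwarz on each slice gives
$$\sum_r\frac{\rho_{j,r}'(y)^2}{\rho_{j,r}(y)}\le a_j^{-2}\int\frac{\chi'^2}{\chi},$$
and the left side vanishes when $D(y)>a_j$. For fixed $j$, the events $H_{j,\mathbf r}$ partition $\{j^\star=j\}$ as the labels $r_l$, $l\ne i$, vary. Also $|g(u_i)-G_j(0)|\le a_j$. Summing over $\mathbf r$, we obtain
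$$\sum_{\mathbf r}\frac{(\partial^{(i)}\Lambda_{\mathbf r})^2}{\Lambda_{\mathbf r}}\lesssim\sum_{j\ge0}a_j^{-2}\,\mathbb P_\xi\big(j^\star=j,\ D(g(u_i))\le2a_j\big).\tag{16}$$

**Step 4: averaging over the inputs.** Let $u_1,\dots,u_N$ be independent standard Gaussian vectors. To bound the expectation of (16), fix $g$ and integrate over the points first. By (15),
$$\mathbb P\big(D(g(u_i))\le2a_j\big)\lesssim Ra_j .\tag{17}$$
The term $j=0$ therefore contributes $\lesssim R/a_0\lesssim R\delta^{-s}$.

If $j^\star=j\ge1$, the stopping condition failed at level $j-1$. By (14), some $l\ne i$ then satisfies
$$\|u_l-u_i\|_\infty\le4\delta_j,\qquad D(g(u_l))\le2\tau_{j-1}\lesssim a_j.\tag{18}$$
Consider a segment of length $8\delta_j$ parallel to $e_1$. By (15) and $a_j\le\delta_j$, the number of cut points within $2\tau_{j-1}$ of the values of $g$ on this segment is $\lesssim1+R\delta_j$. Each accounts for a length $\lesssim a_j$ of the segment. The Gaussian density is bounded, so, given $u_i$, the probability that some $l$ satisfies (18) is
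$$\lesssim N\delta_j^{n-1}(1+R\delta_j)\,a_j .$$
The factor $a_j$ here and the one in (17) cancel $a_j^{-2}$. Since $n\ge2$, the levels $j\ge1$ contribute
$$\lesssim RN\sum_{j\ge1}\delta_j^{n-1}(1+R\delta_j)\lesssim RN\delta^{n-1}(1+R\delta)\lesssim R\delta^{-s},$$
where the last step uses (7). Summing over $i$ gives
$$\mathcal I:=\sum_{i=1}^N\sum_{\mathbf r}\mathbb E\,\frac{(\partial^{(i)}\Lambda_{\mathbf r})^2}{\Lambda_{\mathbf r}}\lesssim NR\delta^{-s}=\varepsilon_{N,R}^{-2}.\tag{19}$$

**Step 5: rotating the subspace.** We use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). Let $U,W$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $U_\alpha=U\cos\alpha+W\sin\alpha$. The derivative $U_\alpha'$ is standard Gaussian and independent of $U_\alpha$. For a Lipschitz function $\Psi$, we have almost surely
$$\Psi(U_\theta)-\Psi(U_0)=\int_0^\theta\nabla\Psi(U_\alpha)\cdot U_\alpha'\,d\alpha .$$
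By Cauchy–Schwarz,
$$\mathbb E\big(\Psi(U_\theta)-\Psi(U_0)\big)^2\le\theta^2\,\mathbb E|\nabla\Psi(U)|^2.\tag{20}$$

Let $\mathbb P_\theta$ be the law of the sliced data from $f_\theta$, averaged over $\xi$. Its density with respect to $\pi^{\otimes N}$ times counting measure is $\Lambda_{\mathbf r}(A_\theta^\top x_1,\dots,A_\theta^\top x_N)$. Let $U$ and $W$ collect coordinates $1$ and $n+1$ of the inputs, and condition on the other coordinates. Apply (20) to $\Psi=\sqrt{\Lambda_{\mathbf r}+\epsilon}$, remove the conditioning, sum over $\mathbf r$, and let $\epsilon\downarrow0$. This gives
$$\|\mathbb P_\theta-\mathbb P_0\|_{\rm TV}^2\le\int\big(\sqrt{d\mathbb P_\theta}-\sqrt{d\mathbb P_0}\big)^2\le\theta^2\mathcal I/4 .$$

Take $\theta=c_1\varepsilon_{N,R}$. By (19) and $\varepsilon_{N,R}\le1$, a small constant $c_1$ ensures that $\theta\le\theta_0$ and that the total variation distance is at most $1/2$.

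The two subspaces are at distance $\sin\theta\ge\theta/2$. No estimate can be at distance less than $\theta/4$ from both. Under one of the two mixtures, the error is therefore at least $\theta/4$ with probability at least $1/4$. Both mixtures are supported on $\mathcal F(L_0,\Delta_0)$, which proves the theorem. ∎

### S.6 Proof of Theorem 5

We build a profile whose fine scales act as independent noise along a sparse sequence of sample sizes. The scheme is in the spirit of the slow convergence results of Devroye (1982).

Choose $\vartheta\in C_c^\infty((-1,1))$ with $\sum_{k\in\mathbb Z}\vartheta(u-k)^2=1$. With independent standard Gaussian $\xi_{jk}$, define
$$W_j(u)=\sum_k\xi_{jk}\,\vartheta(u/b_j-k),\qquad g(u)=u+\sum_{j\ge1}2^{-j}W_j(u),$$
where the widths $b_j$ are chosen below. Each $W_j(u)$ is standard Gaussian. The series converges almost surely for each $u$, and we set $g(u)=0$ where it diverges. Let $g_{<j}$ be the partial sum over the levels below $j$, including the term $u$.

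The number $K_j=\sup_u\mathbb E\,g_{<j}'(u)^2$ is finite and depends only on $b_1,\dots,b_{j-1}$. Recursively, choose $N_j>N_{j-1}$ with $4^jK_j\beta_{N_j}^2\le1/j$, and then set $b_j=1/(jN_j^2)$. Put
$$\theta_j=4\beta_{N_j}N_j^{-1/2},\qquad v_\alpha=\cos\alpha\,e_1+\sin\alpha\,e_2 .$$
Let $\mathbb P_{j,\alpha}$ be the law of $N_j$ exact queries of $g(v_\alpha^\top x)$, averaged over $g$.

We compare $\mathbb P_{j,\alpha}$ with $\mathbb P_{j,\alpha+\theta_j}$. Outside an event of probability $O(N_j^2b_j)=O(1/j)$, the projected inputs are pairwise more than $2b_j$ apart for both directions. Different inputs then involve disjoint coefficients at every level from $j$ on.

Given such inputs and $g_{<j}$, the outputs are independent Gaussians under both laws. Their means are the values of $g_{<j}$ at the projected inputs, and their common variance is at least $4^{-j}$. The total variation distance between the two conditional laws is at most $2^j$ times the Euclidean distance between the mean vectors. That distance has mean square at most $K_jN_j\theta_j^2$. Hence, uniformly in $\alpha$,
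$$\|\mathbb P_{j,\alpha}-\mathbb P_{j,\alpha+\theta_j}\|_{\rm TV}\le O(1/j)+\big(4^jK_jN_j\theta_j^2\big)^{1/2}\to0 .$$

Let $p_j(\alpha,g)$ be the probability, given $\alpha$ and $g$, that the estimate from $N_j$ queries is at distance at least $\theta_j/4$ from $\operatorname{span}(v_\alpha)$. The separation argument in Step 5 of Section S.5 gives
$$\mathbb E_g\,p_j(\alpha,g)+\mathbb E_g\,p_j(\alpha+\theta_j,g)\ge1-o(1).$$
Average over $\alpha$ uniform on the circle and apply the reverse Fatou lemma. We obtain $\mathbb E\limsup_jp_j(\alpha,g)\ge1/2$. Thus $\limsup_jp_j(\alpha,g)\ge1/2$ with positive probability.

Finally, $g(u)-u$ has the same centered Gaussian law for every $u$. The sets $\{u>0:g(u)<t_1\}$ and $\{u<0:g(u)\ge t_1\}$ therefore have finite expected Lebesgue measure. Almost surely, then, $h\circ g$ is not almost everywhere constant, and the sliced function has central subspace $\operatorname{span}(v_\alpha)$. Any pair $(\alpha,g)$ with both properties gives the required function. ∎
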